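\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{How Many Sponsored Questions Does a Platform Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Bhawalkar, Psomas and Wang, a platform uses the bids of $n$ advertisers to pick one question from a menu, hears the user's answer, and sells one ad slot. The VCG mechanism makes the best use of any menu it is handed. We ask how good the menu can be. Suppose the platform knows the distribution of user intents and the conversion rates. It may write any $k$ questions with $m\ge2$ answers each, possibly at random, but it must do so before seeing the bids.

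We show that, in the worst case, the best menu falls short of the full-information welfare by a factor of
\[
1+\frac nm+\sqrt{\frac{n}{\log(2k)\,\log m}},
\]
up to a factor $O(\log^{3/2}n)$. For $k=1$, where nothing is sponsored, the formula is correct up to a constant. To guarantee a constant fraction of the welfare, a single question needs $2^{\Theta(n)}$ answers, which improves a lower bound of $2^{\Omega(n^{1/4})}$ from the signaling literature. With between $n$ and $\mathrm{poly}(n)$ answers, the menu needs $2^{\Theta(n)}$ questions. Yet $2^{\widetilde O(\sqrt n)}$ questions with $2^{\widetilde O(\sqrt n)}$ answers suffice. The results concern existence, and we make no claims about running time.
\end{abstract}

\section{Introduction}

A conversational assistant that is unsure what a user wants can ask. Bhawalkar, Psomas and Wang~\cite{BPW} observed that advertisers care which question is asked, and proposed to let their bids decide. In their model the platform holds a menu of $k$ questions. They show that a single VCG auction for the question and the ad is truthful and efficient, while separate auctions for the two can be very inefficient.

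Efficiency there is relative to the menu, which is part of the input. But somebody has to write the menu. Text that advertisers pay to put in front of a user may have to be reviewed beforehand, and some platforms do not let bids influence their suggestions at all~\cite{BPW}. Users, for their part, will only give short answers. How much welfare survives when the questions are written before the bids arrive? Can a longer menu make up for shorter answers? And what does sponsorship gain over one well-chosen question that ignores the bids?

\begin{example}[Camping]
A user wants a tent, a stove or a pair of boots, each with probability $1/3$. There is one advertiser per product, and an ad converts exactly when it matches. Today two of the three advertisers, chosen uniformly, have base value $1$, and the third has value $0$. The full-information welfare is $2/3$.

The yes/no question ``Do you need a tent?'' achieves $2/3$ if the tent seller is active and $1/3$ otherwise, so it averages $5/9$. No fixed yes/no question does better. The platform can recover the loss by allowing a third answer. It can also add ``Do you need a stove?'' to the menu and let the bids choose between the two questions.
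\end{example}

\subsection{Our contributions}

Let $\rho(n,k,m)$ be the worst-case ratio between the full-information welfare and the expected welfare of VCG on the best random menu of $k$ questions with $m$ answers. The platform may ask any question about the user's state. It knows everything except the advertisers' base values. Our main result (Theorem~\ref{thm:menus}) is that, for all $n,m\ge2$ and $k\ge1$,
\[
\Omega\Big(1+\frac nm+\sqrt{\frac{n}{\log(2k)\log m}}\Big)
\le\rho(n,k,m)\le
O\Big(1+\frac nm+\sqrt{\frac{n\log^3n}{\log(2k)\log m}}\Big).
\]
The choice of a question carries $\log k$ bits about the bids, and its answer carries $\log m$ bits about the user. The theorem says that these two budgets \emph{multiply}. The menu behind the upper bound uses no prior on the bids.

We also study unsponsored questions, the case $k=1$, where the mechanism is a fixed question followed by a second price auction. Here we obtain bounds that are tight up to constants, even against the more modest benchmark of the best $t$-answer question written after seeing the bids. Together, the results show that short menus do little for the worst case. Any menu with polynomially many questions and answers can lose a factor $\Omega(\sqrt n/\log n)$, while one unsponsored question with $n$ answers loses only $O(\sqrt{n/\log n})$.

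Our results are the following.
\begin{itemize}
\item We determine $\rho(n,k,m)$ within a factor $O(\log^{3/2}n)$ for all parameters (Theorem~\ref{thm:menus}).
\item For $1\le t\le n$, the best unsponsored $m$-answer question loses, in the worst case, a factor $\Theta(\min\{t,\,1+t/m+\sqrt{n/\log m}\})$ against the best $t$-answer question tailored to the bids (Theorem~\ref{thm:single}).
\item For fixed $\varepsilon>0$, if $n\le m\le n^{1/\varepsilon}$ and $\log k\ge n^\varepsilon$, then $\rho(n,k,m)=\Theta(1+\sqrt{n/\log k})$ (Corollary~\ref{cor:dual}).
\item If the menu is imposed on the platform, some lottery over it that ignores the bids achieves a $1/\sqrt n$ fraction of the welfare of VCG. This is tight within a factor of two when $n$ is a square (Proposition~\ref{prop:given}).
\end{itemize}

\subsection{Related Work}

The model is that of~\cite{BPW}, which does not consider the design of the menu. An unsponsored question is a public signaling scheme for an auction with unknown valuations, a subject studied by Emek et al.~\cite{EFG} among others.

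Two papers on the number of signals are closest to ours. Dughmi, Immorlica and Roth~\cite{DIR} show that with \emph{known} valuations, $m\le n$ signals achieve an $m/n$ fraction of the welfare. In our terms this is the case of an unlimited menu. For unknown valuations with bounded geometric structure they give additive guarantees. Badanidiyuru, Bhawalkar and Xu~\cite{BBX} show that $2^{o(n^{1/4})}$ signals cannot guarantee a constant fraction of the optimal second price revenue, and they do so by bounding welfare. Our lower bound uses their family of Bernoulli instances with different parameters. It raises $n^{1/4}$ to $n$, which is optimal for welfare, and it extends to menus. Neither paper treats a bounded menu from which the bids select.

With values and conversion rates in $\{0,1\}$, our problem is to find a common element of two independent sets using two messages. Deciding whether independent sets intersect, with unrestricted interaction, takes $\Theta(\sqrt n)$ bits~\cite{BFS,BGK}. Those protocols shrink the universe using samples of the other party's input, and we borrow this idea. We combine it with a halving rule in the style of Winnow~\cite{Lit}, and with the idea from~\cite{DIR} of describing a learned vector by a few steps of the learner. Our setting adds real weights, a separate budget for each message, and approximation factors that grow with $n$. The proof of Theorem~\ref{thm:single} uses an Occam-style counting argument~\cite{BEHW}. The proof of Proposition~\ref{prop:given} adapts the standard analysis of proportional fairness; see~\cite{BFT}.

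\section{Preliminaries}

A \emph{market} has $n\ge2$ advertisers, a finite set $\Theta$ of user states with prior $\D$, and public conversion rates $\alpha_i(\theta)\ge0$. Advertiser $i$ has a private base value $v_i\ge0$, and values the slot at $v_i\alpha_i(\theta)$. We discard advertisers whose rate is almost surely zero. Unless stated otherwise, we rescale $v_i$ and $\alpha_i$ so that $\E[\alpha_i(\theta)]=1$. We write
\[
a_i(\theta)=\D(\theta)\alpha_i(\theta),\qquad a^*(\theta)=\max_i a_i(\theta),
\]
so that $\sum_\theta a_i(\theta)=1$ and $\sum_\theta a^*(\theta)\le n$. Logarithms are in base two, and $\ln$ is the natural logarithm.

A \emph{question} $Q$ produces an answer $\sigma$ with probability $Q(\sigma\mid\theta)$. The slot then goes to an advertiser with the highest posterior value, for an expected welfare of
\[
\SW(Q;v)=\sum_\sigma\max_i\ v_i\sum_\theta Q(\sigma\mid\theta)\,a_i(\theta).
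\]
Any other rule for allocating the slot given $v$ and $\sigma$ yields a lower bound on $\SW(Q;v)$. Let $B(v)=\max_iv_i$ be the welfare without a question. If $Q$ has $m$ answers, then
\begin{equation}\label{eq:trivial}
B(v)\le\SW(Q;v)\le mB(v).
\end{equation}

A \emph{$(k,m)$-menu} $\M$ is a set of at most $k$ questions, each with at most $m$ answers. The end-to-end VCG mechanism on $\M$ is dominant strategy incentive compatible and has welfare $\SW(\M;v)=\max_{Q\in\M}\SW(Q;v)$~\cite[Lemma~3.1]{BPW}. It remains truthful if the menu is drawn at random, independently of the bids.

The full-information welfare is $\OPT(v)=\sum_\theta\max_iv_ia_i(\theta)$. Let $\OPT_t(v)$ be the largest welfare of a question with at most $t$ answers, and let $v^S$ be $v$ with the entries outside $S$ set to zero. Then
\[
\OPT_t(v)=\max_{|S|\le t}\OPT(v^S).
\]
Indeed, $t$ answers lead to at most $t$ winners, and the platform can ask which member of $S$ has the highest value. In particular $\OPT_n=\OPT$.

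We define $\rho_t(n,k,m)$ as the infimum of all $\rho$ such that every market with $n$ advertisers has a random $(k,m)$-menu with
\begin{equation}\label{eq:guarantee}
\E_\M[\SW(\M;v)]\ge\OPT_t(v)/\rho\qquad\text{for all }v.
\end{equation}
We write $\rho(n,k,m)=\rho_n(n,k,m)$. The next lemma says that a prior on the base values would not change these quantities. Both lemmas of this section are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:minimax}
A market has a random $(k,m)$-menu satisfying~\eqref{eq:guarantee} if and only if, for every finitely supported distribution of $v$, some $(k,m)$-menu of deterministic questions has $\E_v[\SW(\M;v)]\ge\E_v[\OPT_t(v)]/\rho$.
\end{lemma}

Both of our upper bounds turn shortlists into questions. A \emph{shortlist} assigns a set $L(\theta)$ of advertisers to each state. Given $v$ and an integer $g\ge2$, let
\[
h_L(\theta,r)=\big|\{i\in L(\theta):v_ia_i(\theta)\ge r\}\big|,\qquad
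G_g(L;v)=\sum_\theta\int_0^\infty\min\Big\{1,\frac{h_L(\theta,r)}g\Big\}\,dr .
\]

\begin{lemma}\label{lem:list}
Let $d\ge1$ be an integer, and let $|L(\theta)|\le dg$ for all $\theta$. In each case below there is a random question $Q$, independent of $v$, with $\E[\SW(Q;v)]\ge G_g(L;v)/8$.
\begin{enumerate}
\item[(i)] If $d=1$, then for any $m$ the question has at most $m$ answers, and the guarantee holds for all $v$ with at most $gm$ nonzero entries.
\item[(ii)] For any $d$, the question has at most $n^{3d}$ answers, and the guarantee holds for all $v$.
\end{enumerate}
\end{lemma}

\section{Unsponsored Questions}\label{sec:single}

In this section the bids have no influence on the question. The platform asks its question, observes the answer, and runs a second price auction on posterior values.

\subsection{Results}

\begin{theorem}\label{thm:single}
For all $n,m\ge2$ and $1\le t\le n$,
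\[
\rho_t(n,1,m)=\Theta\Big(\min\Big\{t,\ 1+\frac tm+\sqrt{\frac n{\log m}}\Big\}\Big).
\]
\end{theorem}

Taking $t=m\le n$ compares sponsored and unsponsored questions that demand the same effort from the user. Tailoring the question to the bids is then worth a factor $\Theta(\min\{m,\sqrt{n/\log m}\})$ in the worst case.

We begin with the lower bound, which we prove for menus of every size.

\begin{lemma}\label{lem:lower}
Let $m\ge2$, $1\le t\le n$ and $b=2+\ln k$. Then
\[
\rho_t(n,k,m)\ge\max\Big\{1,\ \frac tm,\ \frac1{30}\min\Big\{\frac tb,\ \sqrt{\frac{n\ln b}{b\ln m}}\Big\}\Big\}.
\]
\end{lemma}

\begin{proof}
We do not rescale conversion rates in this proof. The bound $1$ follows by taking $v$ with one nonzero entry. For the bound $t/m$, let $\theta$ be uniform on $[n]$, let $\alpha_i(\theta)=\one\{\theta=i\}$, and let $v$ be the indicator of $[t]$. Then $\OPT_t(v)=t/n$, and every $m$-answer question has welfare at most $m/n$.

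For the last bound, let $s^*=\sqrt{nb\ln b/\ln m}$. We may assume $s^*\ge1$, and we set $s=\min\{t,\lfloor s^*\rfloor\}$. Let $\theta\in\{0,1\}^n$ have independent coordinates of mean $1/s$, and let $\alpha_i(\theta)=\theta_i$. Let the values $v_i\in\{0,1\}$ be independent with mean $s/n$.

\paragraph{The benchmark.}
Let $X=\sum_iv_i$, so that $\E[X/s]=1$ and $\E[(X/s)^2]\le2$. Since $\min\{1,y\}\ge y-y^2/4$,
\[
\E[\OPT_t(v)]\ge\E\big[1-(1-1/s)^{\min\{X,s\}}\big]\ge(1-1/e)\,\E[\min\{1,X/s\}]\ge0.3 .
\]

\paragraph{One question.}
Fix a question $Q$ with at most $m$ answers, and let $\pi_i=\Pr[\theta_i=1\mid\sigma]$. The relative entropy between Bernoulli variables with means $\pi$ and $1/s$ is at least
\[
\pi\ln(s\pi)-\pi+1/s\ \ge\ (\pi-b/s)_+\ln b .
\]
The inequality holds because the left side is nonnegative and has derivative at least $\ln b$ for $\pi\ge b/s$. The $\theta_i$ are independent, so their mutual informations with $\sigma$ sum to at most $\ln m$. Hence the numbers $x_i^Q=s\,\E[(\pi_i-b/s)_+]\in[0,1]$ satisfy
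\[
\sum_ix_i^Q\le\frac{s\ln m}{\ln b}.
\]
Moreover, $s\cdot\SW(Q;v)=s\,\E[\max_iv_i\pi_i]\le b+\sum_iv_ix_i^Q$.

\paragraph{A menu.}
For each $Q$ we have $\E_v\exp(\sum_iv_ix_i^Q)\le\exp\big((e-1)\frac sn\sum_ix_i^Q\big)$. Summing over the menu and using Jensen's inequality gives
\[
s\cdot\E_v[\SW(\M;v)]\le b+\ln k+\frac{2s^2\ln m}{n\ln b}\le4b .
\]
By Lemma~\ref{lem:minimax}, $\rho_t\ge0.3s/(4b)\ge\min\{t,s^*\}/(30b)$.
\end{proof}

In the last instance, full revelation also earns second price revenue $\Pr[\mathrm{Bin}(n,1/n)\ge2]=\Omega(1)$. So the lower bound of~\cite{BBX} improves from $2^{\Omega(n^{1/4})}$ to $2^{\Omega(n)}$ signals for revenue as well.

The idea of the upper bound is as follows. Sample $g$ users and about $n/g$ advertisers. One rule for allocating to the sampled advertisers gives a typical sampled user an $\Omega(1/g)$ share of its welfare, and that rule can be described with $O(n/g)$ bits. A rule with so short a description can fit $g$ random users only if such rules work on sets of users of measure $2^{-O(n/g^2)}$. Thus $2^{O(n/g^2)}$ answers suffice to cover a good part of the population.

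\begin{proof}[Proof of Theorem~\ref{thm:single}]
The lower bound is Lemma~\ref{lem:lower} with $k=1$. The upper bound $t$ follows from~\eqref{eq:trivial}. Set
\[
g=\Big\lceil\max\Big\{\frac tm,\sqrt{\frac{2n}{\log m}}\Big\}\Big\rceil,\qquad p=\frac1{8g}.
\]
We show that $\rho_t(n,1,m)\le228g$.

By Lemma~\ref{lem:minimax}, fix a finitely supported distribution of $v$. Replace each $v$ by a vector $v^S$ with $|S|\le t$ and $\OPT(v^S)=\OPT_t(v)$. This can only lower the welfare of a question. Scale so that $\E_v[\OPT(v)]=1$. Let $A$ be the largest value of $\E_v[\SW(Q;v)]$ over $m$-answer questions, and let $\bar B=\E_v[B(v)]$. Then $0<\bar B\le A$, and we must show that $A\ge1/(228g)$.

Let $w(\theta,v)$ be a maximizer of $v_ia_i(\theta)$, and define
\[
c_i(\theta)=\E_v\big[v_ia_i(\theta)\one\{w(\theta,v)=i\}\big],\qquad P(\theta)=\sum_ic_i(\theta).
\]
Then $P$ is a probability distribution. On its support, put $\phi_i=c_i/P$ and $\beta_i=a_i/P$. We have $\sum_i\phi_i(\theta)=1$ and $\E_P[\beta_i]\le1$.

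\paragraph{Step 1: heavy advertisers.}
Call $i$ \emph{heavy} at $\theta$ if $\phi_i(\theta)>p$. Let $H$ be the sum of $c_i(\theta)$ over all heavy pairs. The heavy advertisers form a shortlist $L$ of size at most $8g$, and
\[
\E_v[G_{8g}(L;v)]=p\sum_\theta\sum_{i\in L(\theta)}\E_v[v_i]\,a_i(\theta)\ge pH .
\]
Since $t\le8gm$, Lemma~\ref{lem:list}(i) gives
\begin{equation}\label{eq:heavy}
H\le8A/p .
\end{equation}

\paragraph{Step 2: a greedy question.}
Call $u\in\mathbb R_+^n$ \emph{feasible} if there is a map $\kappa$ from value profiles to advertisers with $u_i\le\E_v[v_i\one\{\kappa(v)=i\}]$ for all $i$. A feasible $u$ satisfies $\sum_iu_i\le\bar B$, and $u\cdot z\le\E_v[\max_iv_iz_i]$ for all $z\ge0$. Define
\[
\psi_u(\theta)=\min\{1,\ u\cdot\beta(\theta)/p\}.
\]
Start from $f_0=0$. For $j=1,\dots,m$, choose a feasible $u^j$ that maximizes $\E_P[(\psi_u-f_{j-1})_+]$, and let $f_j=\max\{f_{j-1},\psi_{u^j}\}$. Put $f=f_m$.

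Consider the question whose answer is an index $j$ maximizing $u^j\cdot a(\theta)$. Its welfare is at least $\sum_\theta\max_ju^j\cdot a(\theta)\ge p\,\E_P[f]$. Also, the $m$ greedy gains sum to $\E_P[f]$, and each is at least $\E_P[(\psi_u-f)_+]$ for every feasible $u$. Therefore
\begin{equation}\label{eq:greedy}
\E_P[f]\le A/p,\qquad \E_P[(\psi_u-f)_+]\le\frac{A}{pm}\quad\text{for all feasible }u .
\end{equation}

\paragraph{Step 3: short descriptions fit a random sample poorly.}
Draw $\theta_1,\dots,\theta_g$ independently from $P$. Independently, put each advertiser in a set $R$ with probability $p$. Let $\U_R$ be the set of feasible vectors that are supported on $R$ and whose entries are multiples of $\bar B/|R|$, with $\U_\emptyset=\{0\}$. The entries sum to at most $\bar B$, so $|\U_R|\le\binom{2|R|}{|R|}\le4^{|R|}$.

Let $\lambda=\ln(m+1)>1$. For $x\in[0,1]$ we have $e^{\lambda x}\le1+mx$. So by~\eqref{eq:greedy}, every feasible $u$ satisfies
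\[
\E\exp\Big(\lambda\sum_{r=1}^g(\psi_u-f)_+(\theta_r)\Big)\le e^{gA/p}.
\]
Conditional on $R$, sum this over $\U_R$ and apply Jensen's inequality. Then average over $R$ and use $\psi_u\le f+(\psi_u-f)_+$. We get
\begin{equation}\label{eq:occam}
\E\Big[\max_{u\in\U_R}\frac1g\sum_{r=1}^g\psi_u(\theta_r)\Big]
\le\frac Ap+\frac{np\ln4+gA/p}{g\lambda}\le\frac{2A}p+\frac18,
\end{equation}
where the last step uses $g^2\ge2n/\log m$.

\paragraph{Step 4: a short description that fits the sample.}
Write $w_r=w(\theta_r,v)$ and $Y_r=v_{w_r}\beta_{w_r}(\theta_r)$. Let $\kappa(v)=w_r$ for the smallest $r$ with $w_r\in R$, and choose $\kappa(v)$ arbitrarily if there is none. For $i\in R$, round $\E_v[v_i\one\{\kappa(v)=i\}]$ down to a multiple of $\bar B/|R|$. This defines a vector $\hat u\in\U_R$.

Fix $r$. Whenever $r$ is the only index with $w_r\in R$, we have $\kappa(v)=w_r$. Also $\E_v[Y_r\one\{w_r\in R\}]=\sum_{i\in R}\phi_i(\theta_r)$. Hence $\hat u\cdot\beta(\theta_r)\ge Z-X-\Delta$, where
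\[
Z=\sum_{\substack{i\in R\\ \phi_i(\theta_r)\le p}}\phi_i(\theta_r),\qquad
X=\sum_{r'\ne r}\E_v\big[Y_r\one\{w_r,w_{r'}\in R\}\big],\qquad
\Delta=\frac{\bar B}{|R|}\sum_{i\in R}\beta_i(\theta_r),
\]
and $\Delta=0$ if $R$ is empty. We bound the three terms.

Since $\theta_r$ is independent of $R$, we have $\E[\Delta]\le\bar B$.

Given $v$ and the states, $\Pr[w_r,w_{r'}\in R]\le p^2+p\,\one\{w_r=w_{r'}\}$. We have $\E[Y_r]=1$. By the independence of $\theta_r$ and $\theta_{r'}$,
\[
\E\big[Y_r\one\{w_r=w_{r'}\}\big]\le\E_v\Big[\sum_iv_i\,\E_P[\beta_i]\Pr_{\theta\sim P}[w(\theta,v)=i]\Big]\le\bar B .
\]
Thus $\E[X]\le gp(p+\bar B)=(p+\bar B)/8$.

Finally, let $\eta\le1$ be the sum of those $\phi_i(\theta_r)$ that are at most $p$, so that $\E[\eta]=1-H$. Given $\theta_r$, the variable $Z$ has mean $p\eta$ and variance at most $p^2\eta$. Its second moment is therefore at most $2p^2\eta$. Since $\min\{p,Z\}\ge Z-Z^2/(4p)$, we get $\E[\min\{p,Z\}]\ge p(1-H)/2$.

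Combining these bounds with~\eqref{eq:heavy} and $\bar B\le A$ gives, for every $r$,
\[
\E[\psi_{\hat u}(\theta_r)]\ge\frac{\E[\min\{p,Z\}]-\E[X]-\E[\Delta]}p
\ge\frac{1-H}2-\frac18-\frac{9\bar B}{8p}\ge\frac38-\frac{41A}{8p}.
\]
Comparing with~\eqref{eq:occam} yields $57A/(8p)\ge1/4$, that is, $A\ge1/(228g)$.
\end{proof}

Theorem~\ref{thm:single} lets the platform write its own question. A square root also governs the case where the menu is imposed, as it is in~\cite{BPW}. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:given}
For every market and finite menu $\M$, there is a lottery over $\M$ with $\E[\SW(Q;v)]\ge\SW(\M;v)/\sqrt n$ for all $v$. If $n$ is a square, the factor $\sqrt n$ cannot be replaced by anything smaller than $(\sqrt n+1)/2$.
\end{proposition}

For comparison, the natural equilibrium of the VCG-per-stage mechanism loses a factor of at least $n/3$ on the instance built in~\cite{BPW}. For large $n$, not selling the question at all has a better worst-case guarantee than selling it in that way.

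\section{Sponsored Menus: Trading Questions for Answers}\label{sec:menus}

We now let the bids choose among $k$ questions. It is too costly to give each bid profile its own question, since a profile has $n$ entries. Instead we index the questions by the runs of a learning algorithm that tries to guess the profile. The algorithm rarely needs advice, so it has few possible runs.

\subsection{A Menu That Guesses the Bids}\label{sec:construction}

Assume $k\ge n^{25}$. Let $J=\lceil\log(2n)\rceil$ and $\Gamma=\{1,\frac12,\dots,2^{-J},0\}$. Set $N=64n^2(J+1)$ and
\[
q=\Big\lfloor\frac{\log k}{25\log n}\Big\rfloor,\quad
d=\max\Big\{1,\Big\lfloor\frac{\log m}{3\log n}\Big\rfloor\Big\},\quad
g=\Big\lceil\max\Big\{2,\ \frac nm,\ \sqrt{\frac{4n(J+1)}{dq}}\Big\}\Big\rceil .
\]

It helps to view welfare as an area. Let $\Omega=\{(\theta,r):0<r\le a^*(\theta)\}$, with counting measure in $\theta$ and Lebesgue measure in $r$. Its total measure is $M\in[1,n]$. Advertiser $i$ \emph{covers} $(\theta,r)$ under $y\in[0,1]^n$ if $y_ia_i(\theta)\ge r$. Then $\OPT(y)$ is the measure of the points that are covered under $y$.

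A \emph{guess} is a vector $z\in\Gamma^n$. Its shortlist $L_z(\theta)$ consists of the $\min\{dg,n\}$ advertisers with the largest $z_ia_i(\theta)$, with ties broken by index. A point $(\theta,r)$ is \emph{crowded} for $z$ if more than $dg$ advertisers cover it under $z$. We use two immediate facts.
\begin{itemize}
\item If the point is crowded, every member of $L_z(\theta)$ covers it under $z$.
\item If it is not crowded, $L_z(\theta)$ contains everyone who covers it under $z$.
\end{itemize}
To \emph{update} $z$ at a crowded point $(\theta,r)$, lower $z_i$ to the next element of $\Gamma$ for every $i\in L_z(\theta)$. At other points, an update does nothing.

The menu contains two kinds of questions.
\begin{enumerate}
\item \textbf{Direct questions.} For each nonzero $y\in\Gamma^n$ with at most $\min\{q,m\}$ nonzero entries, ask which advertiser in the support of $y$ maximizes $y_ia_i(\theta)$.
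\item \textbf{Shortlist questions.} Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $\Omega$. Take any $\tau\in\{0,\dots,N\}$ and any $V\subseteq[N]$ with $|V|\le q$. Start from the all-ones guess and update at $\omega_1,\dots,\omega_\tau$ in order, skipping the steps in $V$. For the resulting guess $z$, include the question that Lemma~\ref{lem:list} gives for $L_z$, drawn with fresh randomness. Use part~(i) of the lemma if $d=1$, and part~(ii) otherwise.
\end{enumerate}

Every question has at most $m$ answers. Since $gm\ge n$, the guarantee of Lemma~\ref{lem:list} holds for all $v$. Since $J+1\le2n$, there are at most $(1+n(J+1))^q\le n^{4q}$ direct questions and at most $(N+1)^{q+1}\le n^{22q}$ shortlist questions. The total is at most $n^{25q}\le k$.

\subsection{Results}

\begin{theorem}\label{thm:menus}
There are absolute constants $c,C>0$ such that, for all $n,m\ge2$ and $k\ge1$,
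\[
c\Big(1+\frac nm+\sqrt{\frac{n}{\log(2k)\log m}}\Big)
\le\rho(n,k,m)\le
C\Big(1+\frac nm+\sqrt{\frac{n\log^3n}{\log(2k)\log m}}\Big).
\]
\end{theorem}

The learner in the proof is allowed to make errors. It skips an update only when the update could harm at least $g$ advertisers at once. This keeps the number of skips, and hence the menu, small. The advertisers it harms along the way are few. If they matter, a direct question is already good.

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower} with $t=n$. There $b=\Theta(\log(2k))$. If $b\le n$, then $n/b\ge\sqrt{n/b}$, and if $b>n$, then the square root in the theorem is $O(1)$.

For $k<n^{25}$, the upper bound follows from Theorem~\ref{thm:single}. Otherwise we use the menu of Section~\ref{sec:construction}. We have $q=\Omega(\log(2k)/\log n)$ and $d=\Omega(\log m/\log n)$, so it suffices to show that the menu loses a factor of at most $256g$.

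Fix $v\ne0$, and scale it so that $\OPT(v)=1$. Then $v\in[0,1]^n$. Round each entry down to $\Gamma$, obtaining $\hat v$ with $v_i\le2\hat v_i+1/(2n)$. Since $\sum_\theta a^*(\theta)\le n$, we have $\OPT(\hat v)\ge1/4$. Welfare is monotone in the values. So from now on we write $v$ for $\hat v$, and we show that $\E[\SW(\M;v)]\ge1/(256g)$.

\paragraph{When few advertisers matter.}
Suppose some set $S$ with $|S|\le gq$ has $\OPT(v^S)\ge1/8$. Since also $|S|\le n\le gm$, we can split $S$ into $g$ parts of size at most $\min\{q,m\}$. By subadditivity, one part $S'$ has $\OPT(v^{S'})\ge1/(8g)$. The direct question for $y=v^{S'}$ achieves this welfare. We may therefore assume that
\begin{equation}\label{eq:few}
\OPT(v^S)<1/8\qquad\text{whenever }|S|\le gq .
\end{equation}

\paragraph{The learner.}
Start from the all-ones guess $z^0$. At step $\tau$, let $h_\tau=h_{L_z}(\omega_\tau)$ for the current guess $z=z^{\tau-1}$. This is the number of shortlisted advertisers who cover $\omega_\tau$ under the true vector $v$. If $h_\tau\ge g$, skip the step. Otherwise, update at $\omega_\tau$. Call the result $z^\tau$, and define the \emph{cost} so far as
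\[
K_\tau=\sum_{j\le\tau}\min\{1,h_j/g\}.
\]
Write $G(z)=G_g(L_z;v)$. Given the past, the expected cost of step $\tau$ is $G(z^{\tau-1})/M$.

At most $K_\tau$ steps have been skipped by time $\tau$. Call advertiser $i$ \emph{harmed} if $z_i<v_i$. Both numbers lie in $\Gamma$, so an advertiser can become harmed only in an update at which $z_i=v_i$. That update is at a crowded point, which $i$ covers under $z$ and hence under $v$. So $i$ is counted in $h_j$ at a step $j$ with $h_j<g$. It follows that at most $gK_\tau$ advertisers are harmed at time $\tau$.

Let $T$ be the first time $\tau\ge0$ at which
\[
K_\tau>q,\qquad\text{or}\qquad G(z^\tau)\ge\frac1{16g},\qquad\text{or}\qquad\tau=N .
\]

\paragraph{Progress before time $T$.}
Suppose $\tau<T$, and let $z=z^\tau$. At most $gq$ advertisers are harmed. By~\eqref{eq:few}, the points that some unharmed advertiser covers under $v$ have measure at least $1/4-1/8=1/8$. The points with $h_{L_z}\ge1$ have measure at most $g\,G(z)<1/16$.

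Hence there is a set of points of measure at least $1/16$ on which $h_{L_z}=0$, although some unharmed advertiser $i$ covers the point under $v$. This advertiser also covers the point under $z$, but is not on its shortlist. So the point is crowded. Thus, given the past, step $\tau+1$ lowers $dg$ entries of the guess with probability at least $1/(16M)$.

\paragraph{The learner stops for the right reason.}
Each entry can be lowered at most $J+1$ times. So at most $U=n(J+1)/(dg)$ steps change the guess, and
\[
\E[T]\le16MU\le N/4 .
\]
Each step up to time $T$ has conditional expected cost less than $1/(16gM)$. Therefore
\[
\E[K_T]\le\frac{\E[T]}{16gM}\le\frac Ug=\frac{n(J+1)}{dg^2}\le\frac q4 .
\]
By Markov's inequality, with probability at least $1/2$ we have both $T<N$ and $K_T\le q$. In that event $G(z^T)\ge1/(16g)$ and at most $q$ steps were skipped, so the menu contains the shortlist question for $z^T$. By Lemma~\ref{lem:list}, this question has expected welfare at least $1/(128g)$. Hence $\E[\SW(\M;v)]\ge1/(256g)$.
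\end{proof}

For long menus with short answers, we can remove the logarithmic gap by exchanging the roles of the user and the bids. The proof is in Appendix~\ref{app}.

\begin{corollary}\label{cor:dual}
For all $n,k\ge2$ we have $\rho(n,k,n)\le\rho(n,1,k)$. Consequently, for fixed $\varepsilon>0$, if $n\le m\le n^{1/\varepsilon}$ and $\log k\ge n^\varepsilon$, then
\[
\rho(n,k,m)=\Theta\big(1+\sqrt{n/\log k}\big),
\]
with constants that depend on $\varepsilon$.
\end{corollary}

This gives three ways to guarantee a constant fraction of the full-information welfare. With one question, $2^{\Theta(n)}$ answers are necessary and sufficient, by Theorem~\ref{thm:single}. With $n\le m\le\mathrm{poly}(n)$ answers, $2^{\Theta(n)}$ questions are necessary and sufficient, by Theorem~\ref{thm:menus} and Corollary~\ref{cor:dual}. In between, $\log k=\log m=\lceil\sqrt{n\log^3n}\rceil$ suffices, and Theorem~\ref{thm:menus} shows that the product $\log(2k)\log m$ must always be $\Omega(n)$.

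\section{Conclusion}

We determined, up to a factor $O(\log^{3/2}n)$, how the worst-case welfare of sponsored questions depends on the length of the menu and the length of the answers. With polynomially many answers, a menu of polynomial size improves the worst-case guarantee of an unsponsored $n$-answer question by at most a factor $O(\sqrt{\log n})$. A constant guarantee needs an exponentially large menu, which in practice means composing the question after the bids are known.

The logarithmic gap in Theorem~\ref{thm:menus} remains open outside the ranges of Theorem~\ref{thm:single} and Corollary~\ref{cor:dual}. Our upper bounds also let the platform ask arbitrary questions about the state. It would be useful to know which guarantees survive when questions must be simple to phrase, and when both the menu and the VCG outcome must be computed efficiently.

\appendix

\section{Missing proofs}\label{app}

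\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Every question is a mixture of deterministic questions with the same answer set, and $\SW(\M;v)$ is jointly convex in the questions of $\M$. So replacing each question by a random deterministic one does not lower the expected welfare for any $v$. We may therefore restrict attention to the finitely many menus of deterministic questions with answers in $[m]$.

The forward direction follows by averaging. For the converse, associate with each $v$ the vector $(\SW(\M;v)-\OPT_t(v)/\rho)_\M$, indexed by these menus. By assumption, the convex hull of these vectors misses the open negative orthant. A separating hyperplane gives a nonzero vector $\pi\ge0$ whose inner product with each of them is nonnegative. After normalization, $\pi$ is the required distribution over menus.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
(i) Independently give each advertiser a label $j\in[m]$, each label having probability $1/(gm)$, and no label with the remaining probability. If exactly one member of $L(\theta)$ is labeled, the answer is its label. Otherwise the answer is $1$. On answer $j$, if exactly one advertiser with positive value has label $j$, give it the slot.

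Fix $\theta$ and $i\in L(\theta)$ with $v_i>0$. Advertiser $i$ wins in state $\theta$ if it is labeled, no other member of $L(\theta)$ is labeled, and no advertiser outside $L(\theta)$ with positive value shares its label. This has probability at least
\[
\frac1g\Big(1-\frac1g\Big)^{g-1}\Big(1-\frac1{gm}\Big)^{gm-1}\ge\frac1{e^2g}\ge\frac1{8g}.
\]
Since $h_L\le g$, we have $G_g(L;v)=\frac1g\sum_\theta\sum_{i\in L(\theta)}v_ia_i(\theta)$, and the claim follows.

(ii) Ignore states with $a^*(\theta)=0$. Pad $L(\theta)$ to size $dg$ with dummies of value zero, and draw a uniform subset $S$ of size $d$. It meets any $h$ given elements with probability at least $1-(1-1/g)^h\ge(1-1/e)\min\{1,h/g\}$. Integrating over $r$ gives
\[
\sum_\theta\E\big[\max_{i\in S}v_ia_i(\theta)\big]\ge(1-1/e)\,G_g(L;v).
\]
Let $\gamma_i$ be the ratio $a_i(\theta)/a^*(\theta)$, rounded down to the set $\{1,\frac12,\dots,2^{-\lceil\log n\rceil},0\}$. The answer lists the pairs $(i,\gamma_i)$ for $i\in S$, with a blank for a dummy or for $\gamma_i=0$. Each of the $d$ positions has at most $1+n(\lceil\log n\rceil+1)\le n^3$ possibilities.

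Give the slot to a listed advertiser that maximizes $v_i\gamma_i$. We have
\[
\gamma_ia^*(\theta)\le a_i(\theta)\le2\gamma_ia^*(\theta)+a^*(\theta)/n
\]
and $\sum_\theta a^*(\theta)\le n$. Hence $2\,\SW(Q;v)\ge(1-1/e)G_g(L;v)-B(v)$. Since $B(v)\le\SW(Q;v)$, we conclude that $\SW(Q;v)\ge(1-1/e)G_g(L;v)/3\ge G_g(L;v)/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:given}]
A question in $\M$ and an assignment of its answers to advertisers define a vector $y\in[0,1]^n$, where $y_i$ is the sum of $\sum_\theta Q(\sigma\mid\theta)a_i(\theta)$ over the answers $\sigma$ assigned to $i$. Let $\mathcal P$ be the convex hull of these vectors, so that $\SW(\M;v)=\max_{y\in\mathcal P}v\cdot y$. The polytope $\mathcal P$ contains every unit vector.

Let $x$ maximize $\prod_ix_i$ over $\mathcal P$. Then $x>0$, and first-order optimality gives $\sum_iy_i/x_i\le n$ for all $y\in\mathcal P$. Write $x$ as a convex combination of the defining vectors, and ask the corresponding random question. Its expected welfare $W$ is at least both $v\cdot x$ and $B(v)$. By Cauchy--Schwarz, every $y\in\mathcal P$ satisfies
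\[
(v\cdot y)^2\le\Big(\sum_i\frac{y_i}{x_i}\Big)\Big(\sum_iv_i^2x_iy_i\Big)\le n\,B(v)\,(v\cdot x)\le nW^2 .
\]

For the lower bound, let $n=r^2$, $\Theta=[n]$ and $a_i(\theta)=\one\{\theta=i\}$. Set advertiser $n$ aside, and split the others into $r+1$ groups of size $r-1$. Question $j$ reveals $\theta$ if it lies in group $j$, and answers ``other'' if not. Let $v^j$ be the indicator of group $j$ together with advertiser $n$. Under $v^j$, question $j$ has welfare $r$, and every other question has welfare $1$. Any lottery gives some question $j$ probability at most $1/(r+1)$. Its welfare under $v^j$ is then at most $1+(r-1)/(r+1)=2r/(r+1)$, so it loses a factor of at least $(r+1)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
Fix a market, a finitely supported distribution of $v$, and $\rho>\rho(n,1,k)$. Form a second market whose state is $v$, whose conversion rates are the numbers $v_i$, and whose base values are $\alpha(\theta)$ with $\theta\sim\D$. Both markets have the same expected full-information welfare, $W=\E[\max_iv_i\alpha_i(\theta)]$.

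By Lemma~\ref{lem:minimax}, the second market has a deterministic question $v\mapsto j(v)\in[k]$ with expected welfare at least $W/\rho$. Let $i_j(\theta)$ be the winner there when the answer is $j$ and the base values are $\alpha(\theta)$.

In the original market, use the $k$ questions $\theta\mapsto i_j(\theta)$, each with at most $n$ answers. Asking question $j(v)$ and giving the slot to the advertiser it names selects the same winner for every pair $(\theta,v)$. So this menu has expected welfare at least $W/\rho$, and Lemma~\ref{lem:minimax} gives $\rho(n,k,n)\le\rho(n,1,k)$.

Now let $n\le m\le n^{1/\varepsilon}$ and $\log k\ge n^\varepsilon$. The upper bound follows from Theorem~\ref{thm:single}, since $n/k$ is bounded in terms of $\varepsilon$. The lower bound follows from Lemma~\ref{lem:lower} with $t=n$, since $b=\Theta(\log k)$ and $\ln b/\ln m$ is bounded below by a positive function of $\varepsilon$.
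\end{proof}

\end{document}
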